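# Shallow quantum Gibbs state preparation with the fewest ancillary qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit prepares a Gibbs state by discarding an ancillary register, and one would like both the register and the depth to be small. In this paper, we determine how small they can be at the same time. Consider any translation-invariant, finite-range chain of $n$ qubits at any fixed positive temperature, with thermal entropy $S$. The least number of ancillas with which a nearest-neighbour circuit of depth $D$ prepares the Gibbs state to trace distance $1/n$ is
$$S+\Theta\!\left(\frac{n\log n}{D}+\sqrt{n\log n}\right),$$
for all $D$ above a threshold of size $n^{o(1)}$. For $D\le n^{1/2-\eta}$, the same law holds at every constant error. The excess per site is quadratically smaller than that of blockwise compression, and the gain comes from letting the ancillas drive a convolutional code. For the Ising chain, the law holds down to logarithmic depth and is attained with $R_y$ and CNOT gates.

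## I. Introduction

A unitary circuit can output a Gibbs state only by entangling the system with ancillary qubits that are then discarded. Wang, Li and Wang [1] trained such circuits with a truncated free energy. They found that a shallow circuit with a single ancilla approximates the Gibbs states of short, cold Ising and XY chains. One ancilla cannot remain enough as the chain grows, since $a$ ancillas give an output of rank at most $2^a$. This limit, and entropy ceilings for particular ansatzes, are discussed in [2, 3]. At unlimited depth, Schumacher compression [4] shows that about $S$ ancillas suffice, where $S$ is the entropy in bits.

Much is known about depth alone. Gibbs states of chains can be assembled by two layers of local channels [5]. They have nearest-neighbour circuits of polylogarithmic depth, with at least one ancilla per site [6, 7]. They are also exact mixtures of matrix product states of constant bond dimension [8], and even of outputs of constant-depth circuits [9]. In the last two results the mixing is done by a classical sampler outside the circuit. None of these works determines how close to $S$ a shallow circuit can bring the number of ancillas.

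The goal of this work is to answer the question that the one-ancilla circuits of [1] raise: *how many ancillas does a circuit of depth $D$ need?*

The obvious strategy is to compress blocks of about $D$ sites separately. Each block then needs about $\sqrt{D\log n}$ spare qubits to absorb its energy fluctuations, for a total excess of $n\sqrt{\log n/D}$. We show that the optimal excess is $n\log n/D$, until it reaches the value $\sqrt{n\log n}$ that even unlimited depth requires. In particular, logarithmic depth forces an extensive excess. Depth of order $\sqrt{n\log n}$ is necessary and sufficient to match the excess of unlimited depth up to a constant factor.

Our construction borrows several ideas.

- The coding step is a soft-covering argument [10, 11] for a trellis code, analysed in the manner of Gallager [12] and Viterbi [13].
- The codewords are minimally entangled typical thermal states [14], built from the renormalized form of a matrix product state [15].
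- The workspace is obtained by algorithmic cooling [16].

The closest classical results that we know are the following two. Harvey and Peres [17] use fluctuations of information to bound the range of finitary codes, and our lower bound has the same mechanism. Horacsek et al. [18] sample product distributions locally from nearly entropy-many bits. Their samplers have no geometric constraint, and no $n/D$ term arises.

**Organization.** Section II presents the circuit, the main theorem and the matching lower bound. Section III treats the Ising and XY chains. Section IV discusses limitations. The longer proofs are in the Appendix.

## II. Main results

### A. Circuit for Gibbs state preparation

Fix a nonempty finite set of non-identity Pauli strings of finite range, no two of which are translates of each other. Give each a nonzero real coefficient. For an interval $I$, let $H_I$ be the sum of all translates of these terms that are supported in $I$. Fix $0<\beta<\infty$ and write
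$$\gamma_I=\frac{e^{-\beta H_I}}{\operatorname{tr}e^{-\beta H_I}},\qquad \rho=\gamma_{[1,n]},\qquad S=S(\rho).$$
The marginal of $\rho$ on $I$ is $\rho_I$. Entropies and $\log$ are in base 2, and $S_{1-t}(\omega)=t^{-1}\log\operatorname{tr}\omega^{1-t}$ is the Rényi entropy. Constants $c,C>0$ may change from line to line. They and all implied constants depend on the interaction and on $\beta$, and $n$ is large.

A circuit acts on a line that holds the $n$ system qubits in their natural order, with $a$ ancillas inserted anywhere. All qubits start in $|0\rangle$. The circuit applies $D$ layers of unitaries on disjoint neighbouring pairs and then discards the ancillas. As in the state-preparation circuits of [1], there are no resets or external coins; a random bit costs one ancilla. Let $a(n,D,\epsilon)$ be the least $a$ for which the output can be within trace distance $\epsilon$ of $\rho$.

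The construction uses the scales
$$g=\Theta(\log n),\qquad \chi=2^{\Theta(\sqrt{\log n}\,\log\log n)},\qquad L=\chi^5,\qquad \Lambda=L^{C}=n^{o(1)},$$
where $\chi$ is a power of two. We call an error *negligible* if it is $O(n^{-K})$, where $K$ can be made as large as we wish by enlarging the constants of the construction. A *staircase* is a sequence of unitaries on $O(\log\chi)$ consecutive qubits that advances one site at a time. It has depth $\chi^{O(1)}$ per site.

Give each site a mirror qubit, and let $|\Psi\rangle=\sum_y\rho^{1/2}|y\rangle\otimes|y\rangle$. The mirror of a set $B$ is denoted by $\bar B$. Most mirror qubits appear only in the analysis.

**Lemma 1.** *Partition the chain into cells $B_1,\dots,B_q$ of length at least $g$. There are registers $K_i,K_i'$ of $\log\chi$ qubits each, staircase isometries $V_i:K_iK_i'\to B_i\bar B_i$, and unit vectors $\phi_i$ on $K_i'K_{i+1}$ such that*
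$$\Big\|\,|\Psi\rangle-\Big(\bigotimes_{i=1}^qV_i\Big)\bigotimes_{i=0}^q|\phi_i\rangle\Big\|$$
*is negligible. Here $K_0'$ and $K_{q+1}$ are trivial.*

We call $K_i$ and $K_i'$ *ports*. Choose $\ell$ with $\Lambda\le\ell\le\sqrt{n\log n}$, put $N=\lceil n/\ell\rceil$, and cut the chain as
$$M_0\,I_1\,M_1\cdots I_N\,M_N .$$
Each *junction* $M_j$ is a single cell of length $g$. Each *segment* $I_j$ has length in $[\ell/2,\ell]$ and consists of cells of length in $[L,2L]$.

Take the vectors $\phi_i$ that touch the cells of $I_j$, apply the isometries of these cells, and trace out $\bar I_j$. This gives a state $\tilde\tau_j$ on $I_j$ and one port of each adjacent junction. By Lemma 1, applying the junction isometries to $\phi_0\otimes\bigotimes_j\tilde\tau_j\otimes\phi_q$ and discarding the junction mirrors yields $\rho$ up to negligible error. It therefore suffices to prepare a product state economically.

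**Lemma 2.** *There are pure states $\psi_j(x)$, $x\in\{0,1\}^{2\ell}$, whose uniform average $\tau_j$ is negligibly far from $\tilde\tau_j$. A circuit of depth $O(\ell)$ maps $|x\rangle|0\rangle|0\rangle$ exactly to $|x\rangle|\psi_j(x)\rangle|0\rangle$. The last register is scratch space of $O(\ell/L)$ qubits.*

Even this much scratch space would be too expensive to supply as ancillas, so we borrow it from the system.

**Lemma 3.** *There is a unitary of depth $O(\ell)$ on $I_j$ which, applied to $\tau_j$, leaves $\ell/\log^Cn$ specified qubits all in $|0\rangle$, except with negligible probability.*

The labels $x$ are computed from *seed registers* $z_1,\dots,z_{N+W-1}$, where $W\ge2$ is a constant and $z_j$ has $k_j$ qubits. Segment $j$ receives the label
$$x_j=f_j(z_j,\dots,z_{j+W-1}),\tag{1}$$
where $f_j$ is a surjective affine map over $\mathbb F_2$. We call the argument of $f_j$ the $j$-th *window*. Overlapping windows let a segment use the spare capacity of its neighbours. The values of $W$, $k_j$ and $f_j$ are fixed in Sec. II B.

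> **Algorithm 1. Gibbs state preparation with few ancillas**
>
> 1. Place $z_j$ next to $I_j$. At the right end, place the remaining seeds and $\ell$ blank ancillas, called $I_{N+1}$.
> 2. Put every seed qubit in $|+\rangle$.
> 3. For $r=1,\dots,W$, do the following in parallel for all $j\le N$ with $j\equiv r \pmod W$.
>    - (a) Transform the $j$-th window in place so that $2\ell$ of its bits hold $x_j$.
>    - (b) Borrow scratch qubits from $I_{j+1}$. If that segment is already prepared, first apply Lemma 3 to it.
>    - (c) Prepare $\psi_j(x_j)$ by Lemma 2.
>    - (d) Undo (b) and (a).
> 4. Prepare $\phi_0$ and $\phi_q$, and apply the junction isometries.
> 5. Discard the seeds, the junction mirrors and $I_{N+1}$.

### B. Performance analysis

**Theorem 1.** *For every chain as above and every $D\ge C\Lambda$,*
$$a(n,D,1/n)=S+\Theta\!\left(\frac{n\log n}{D}+\sqrt{n\log n}\right).\tag{2}$$
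*For fixed $\epsilon\in(0,1)$ and $\eta\in(0,1/2)$, and $C\Lambda\le D\le n^{1/2-\eta}$,*
$$a(n,D,\epsilon)=S+\Theta\!\left(\frac{n\log n}{D}\right),\tag{3}$$
*with constants that may also depend on $\eta$. Both lower bounds remain valid down to $D=\log n$.*

We prove the upper bounds here and the lower bounds in Sec. II C. The key point is that a seed need only be as long as a Rényi entropy of order very close to one.

**Lemma 4.** *Let $\tau=\bigotimes_{j=1}^N\tau_j$, where $\tau_j$ is the uniform average of pure states $\psi_j(x)$, $x\in\{0,1\}^m$. Let $0<t<1$. Suppose that $k_j\ge k$ for all $j$, and $k_j\ge S_{1-t}(\tau_j)$ for $j\le N$. Choose the maps in Eq. (1) independently and uniformly among all affine maps to $\{0,1\}^m$, and put*
$$\sigma_f=\mathbb E_z\bigotimes_j\psi_j(x_j),\qquad \theta=N^2\,2^{-t(W-1)k}.$$
*If $\theta\le1/2$, then $\mathbb E_f\,S(\sigma_f\|\tau)\le2\theta/t$.*

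*Proof.* We restrict each tensor factor to the support of $\tau_j$. Fix $z$, let $z'$ be uniform, and let $T$ be the set of $j$ for which $z$ and $z'$ have the same $j$-th window. The distribution $p_T$ of $T$ does not depend on $z$.

Condition on the labels $x=(x_j)$ of $z$, which are uniform. Random affine maps are pairwise independent. Hence the labels of $z'$ agree with $x$ on $T$, and are independent and uniform off $T$. Since $\psi_j(x_j)\le\mathbb 1$,
$$\mathbb E[\sigma_f\mid x]\le\Omega:=\sum_Tp_T\,\mathbb 1_T\otimes\bigotimes_{j\notin T}\tau_j .$$

The logarithm is operator concave and operator monotone. So $\mathbb E[\log(\sigma_f+\delta)\mid x]\le\log(\Omega+\delta)$ for $\delta>0$. Take the expectation in $\bigotimes_j\psi_j(x_j)$, average over $x$ and $z$, and let $\delta\to0$. This gives $\mathbb E_f\operatorname{tr}\sigma_f\log\sigma_f\le\operatorname{tr}\tau\log\Omega$.

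All terms of $\Omega$ commute with each other and with $\tau$. Jensen's inequality and $(\sum y_i)^t\le\sum y_i^t$ therefore give
$$\mathbb E_f\,S(\sigma_f\|\tau)\le\operatorname{tr}\tau\log\sum_Tp_T\prod_{j\in T}\tau_j^{-1}\le\frac1t\log\sum_Tp_T^{\,t}\prod_{j\in T}\operatorname{tr}\tau_j^{1-t}.\tag{4}$$

Suppose that $p_T>0$ and that $T$ has $r$ maximal runs of consecutive indices. A run $[u,v]$ forces the seeds $u,\dots,v+W-1$ to agree. These ranges are disjoint for different runs, since otherwise the indices between the runs would belong to $T$. Thus
$$p_T\le2^{-r(W-1)k}\prod_{j\in T}2^{-k_j}.$$
There are at most $N^{2r}$ sets with $r$ runs, and $\operatorname{tr}\tau_j^{1-t}\le2^{tk_j}$. The last sum in Eq. (4) is therefore at most $\sum_{r\ge0}\theta^r$, whose logarithm is at most $2\theta$. ∎

Windows of length $O(\ell)$ thus permit $t$ as small as $\log n/\ell$. At this order the Rényi entropy costs only $O(\log n)$ extra bits per segment.

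**Lemma 5.** *Let $t=\log n/\ell$. For the states $\tau_j$ of Lemma 2, there are integers $k_j\ge S_{1-t}(\tau_j)$ with $c\ell\le k_j\le C\ell$ and $\sum_{j\le N}k_j\le S+O(N\log n)$.*

*Proof of the upper bounds in Theorem 1.* Take $t$ and $k_j$ from Lemma 5, and give each of the last $W-1$ seeds $k=\lceil c\ell\rceil$ qubits.

*Choice of the code.* We have $\theta\le n^{2-c(W-1)}$. Choose the constant $W$ so that $2\theta/t\le n^{-4}$ and $Wk\ge2\ell+2\log n$. Each $f_j$ fails to be surjective with probability at most $2^{2\ell-Wk}\le n^{-2}$. By Lemma 4 and the inequalities of Markov and Pinsker, there are surjective maps $f_j$ for which $\sigma_f$ is within trace distance $n^{-2}$ of $\tau$. Fix such maps.

*Error.* With perfect scratch qubits, step 3 produces the uniform superposition of the vectors $|z\rangle\bigotimes_j|\psi_j(x_j)\rangle$. Its marginal without the seeds is $\sigma_f$.

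By surjectivity, each label is exactly uniform. So at every stage of this ideal process, a prepared segment $j+1$ has marginal $\tau_{j+1}$. Lemma 2 restores its scratch exactly, so steps (b)–(d) act ideally on the subspace where the borrowed qubits are zero. By Lemma 3, the component outside this subspace has negligible norm. Summing over $j$ and adding the errors of Lemmas 1 and 2, the output is within $1/n$ of $\rho$.

*Depth.* Any invertible linear map of $q$ consecutive bits, including any permutation, has a nearest-neighbour CNOT circuit of depth at most $5q$ [19]. A surjective affine map extends to an invertible one. Steps (a)–(d) therefore have depth $O(\ell)$. They act between $M_{j-1}$ and $z_{j+W-1}$, and these intervals are disjoint within a round. Step 4 has depth $\chi^{O(1)}\le\ell$. The total depth is $O(\ell)$.

*Ancillas.* The seeds take $S+O(N\log n+\ell)$ qubits. The junction mirrors take $O(N\log n)$, and $I_{N+1}$ takes $\ell$. Hence
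$$a\le S+O\!\left(\frac{n\log n}{\ell}+\ell\right).$$
The choice $\ell=\lfloor\min\{cD,\sqrt{n\log n}\}\rfloor$ gives the upper bounds in Eqs. (2) and (3). ∎

### C. Optimality

A shallow circuit limits the rank of every marginal of its output, while thermal fluctuations require these ranks to be large.

**Lemma 6.** *Let $I$ be a sufficiently long interval and $P$ a projector on $I$.*

*(a) If $u\ge1$ and $\log\operatorname{rank}P\le S(\gamma_I)-u\sqrt{|I|}$, then $\operatorname{tr}\rho P\le C/u^2$.*

*(b) If $C\le u\le c\sqrt{|I|}$ and $\log\operatorname{rank}P\le S(\gamma_I)+u\sqrt{|I|}$, then $\operatorname{tr}\rho(\mathbb 1-P)\ge2^{-Cu^2}$.*

*(c) $S(\rho_I)\le S(\gamma_I)+C\sqrt{|I|}$.*

*Proof of the lower bounds in Theorem 1.* Let $\sigma$ be the output of a circuit of depth $D\ge\log n$ with $a$ ancillas and error at most $\epsilon$. For Eq. (2), put $\epsilon=1/n$ and $\eta=1/4$. Define
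$$u=\kappa\sqrt{\log n},\qquad Q=\lceil(20D/u)^2\rceil .$$
For a small constant $\kappa>0$ we have $Q\ge\log n$ and $u\le c\sqrt Q$, and the bound in Lemma 6(b) is at least $n^{-\eta}$.

If $\epsilon=1/n$, apply Lemma 6(b) to the support of $\sigma$, which has dimension at most $2^a$. This gives $a>S+u\sqrt n$, the second term of Eq. (2). If $Q>n$, that term dominates the first up to a constant. Under the hypothesis of Eq. (3), we have $Q\le D^2\le n^{1-2\eta}$. So in both cases we may assume $Q\le n$.

Cut the line into $N=\lfloor n/Q\rfloor$ pieces. Piece $j$ contains a system interval $I_j$ of length in $[Q,2Q]$ and some number $a_j$ of ancillas. At most $2D$ gates cross its boundary, each of operator Schmidt rank at most 4. So the state of the piece has rank at most $2^{4D}$. Tracing out its ancillas, the support projector $P_j$ of $\sigma_{I_j}$ satisfies
$$\log\operatorname{rank}P_j\le a_j+4D .$$
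Moreover, for every set $J$ of pieces, $\operatorname{tr}\sigma\prod_{j\in J}P_j=1$, and so
$$\operatorname{tr}\rho\prod_{j\in J}P_j\ge1-\epsilon.\tag{5}$$

Put $e_j=a_j+4D-S(\gamma_{I_j})$. By Eq. (5) and Lemma 6(a), every $j$ has $e_j\ge-C'\sqrt Q$, where $C'=C/\sqrt{1-\epsilon}$. Call $j$ *short* if $e_j\le u\sqrt Q$. By Lemma 6(b), a short piece has $\operatorname{tr}\rho P_j\le1-n^{-\eta}$.

We claim that at most half of the pieces are short. If $\epsilon=1/n$, Eq. (5) shows that none is. If $\epsilon$ is fixed, then $N\ge n^{2\eta}/2$. Were more than half short, we could select a set $J$ of $cN$ short pieces at mutual distance at least $g$, because $Q\ge\log n$. Exponential clustering (fact F2 in the Appendix) would give
$$\operatorname{tr}\rho\prod_{j\in J}P_j\le(1-n^{-\eta})^{cN}+CNe^{-cg}\longrightarrow0,$$
contradicting Eq. (5).

Subadditivity and Lemma 6(c) give $S\le\sum_jS(\gamma_{I_j})+CN\sqrt Q$. Since $4D\le u\sqrt Q/5$ and $u\to\infty$,
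$$a-S\ge N\sqrt Q\left(\frac u2-\frac u5-C-C'\right)\ge\frac{Nu\sqrt Q}{4}=\Omega\!\left(\frac{n\log n}{D}\right).$$
This completes the proof of Theorem 1. ∎

## III. Examples

We return to the two models of [1], with open boundary conditions. Let $h$ denote the binary entropy.

### A. Ising model

Let $H=-\sum_iZ_iZ_{i+1}$ and $p=1/(1+e^{2\beta})$. In the Gibbs state, the first spin is uniform and the domain walls are independent bits of mean $p$. Hence $S=1+(n-1)h(p)$. At $\beta=2$, this is about $0.13$ ancillas per spin.

**Proposition 1.** *For the Ising chain, Theorem 1 holds with $\Lambda$ replaced by $\log n$. The upper bounds are attained with $R_y$ and CNOT gates alone.*

*Proof.* Use the same segments and junctions, with $C\log n\le\ell\le\sqrt{n\log n}$. Take $\tau_j=\gamma_{I_j}=\rho_{I_j}$. Let $\psi_j(x)$ be a CNOT ladder applied to
$$\bigotimes_iR_y\big((-1)^{x_i}\vartheta_i\big)|0\rangle,$$
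where $\vartheta_1=\pi/2$ and $\sin^2(\vartheta_i/2)=p$ for $i>1$. Averaging over the signs removes the off-diagonal entries, and the ladder converts domain walls into spins. So the average is $\tau_j$.

Each signed rotation is an $R_y$ gate between two CNOT gates controlled by $x_i$. The depth is $O(\ell)$, and no scratch space is needed. The gates $R_y(\pi/2)$ prepare the seeds. The gates $R_y(\pm\pi)$ add and remove the affine offsets, and their signs cancel.

For $t=\log n/\ell$, additivity gives $S_{1-t}(\tau_j)=1+(|I_j|-1)(h(p)+O(t))$. Thus the conclusion of Lemma 5 holds. As in Sec. II B, we obtain $\bigotimes_j\tau_j$ within trace distance $n^{-2}$.

Spins on opposite sides of a junction have correlation $(\tanh\beta)^{g+1}$. By the Markov property, the marginal of $\rho$ on the segments is within $N(\tanh\beta)^{g+1}$ of $\bigotimes_j\tau_j$. It remains to sample each junction conditionally on its boundary spins.

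Do this one site at a time, by a rotation controlled on the previous spin and on the far boundary spin, which is carried along by swaps. The two end junctions need only the first control. Copy each new spin to a fresh ancilla. This takes depth $O(g)$ and $g$ ancillas per junction. Swaps and controlled $y$-rotations decompose into $R_y$ and CNOT gates. The ancilla count is as in Sec. II B. ∎

### B. XY spin-1/2 chain model

Let $H=-\sum_i(X_iX_{i+1}+Y_iY_{i+1})$. The Jordan–Wigner transformation gives free fermions with energies $-4\cos\frac{\pi k}{n+1}$, $k=1,\dots,n$. For $D\ge C\Lambda$, Theorem 1 becomes
$$a(n,D,1/n)=\frac n\pi\int_0^\pi h\!\left(\frac1{1+e^{4\beta\cos\varphi}}\right)d\varphi+\Theta\!\left(\frac{n\log n}{D}+\sqrt{n\log n}\right).$$

## IV. Discussions

We have determined, up to a constant factor, how many ancillas beyond the entropy a depth-$D$ circuit needs to prepare the Gibbs state of a spin chain. The lower bound is independent of the ansatz, the loss function and the optimizer. It uses only Schmidt ranks, so it also applies to matrix product purifications of bond dimension $4^D$. In particular, a purification of polynomial bond dimension needs $S+\Omega(n)$ purifying qubits, even at constant error.

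Several questions remain open. For a general chain and $\log n\le D<C\Lambda$, we have proved only the lower bound. We have not determined the constant in Eq. (2) or its dependence on temperature. Finally, the upper bound shows that good circuits exist, and it does not show that variational training finds them.

## Appendix: Technical details

### 1. Properties of one-dimensional Gibbs states

Let $\gamma_{I,b}$ be the Gibbs state of $H_I$ at inverse temperature $b$. We use three known facts. The constants in the first two are uniform in the intervals and in $b\in[\beta/2,2\beta]$.

**F1** (Araki [20]; see [21, Sec. 3]). Let $A$ be a Pauli string on a bounded number of consecutive sites of $I$, and let $X,Y$ be adjacent intervals. The operators
$$e^{bH_I/2}Ae^{-bH_I/2},\qquad E_{X,Y}=e^{-bH_{XY}/2}e^{b(H_X+H_Y)/2},\qquad E_{X,Y}^{-1}$$
have norm at most $C$. For every $r$, each is within $Ce^{-r}$ of an operator supported within distance $r$ of $A$ or of the cut, respectively.

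**F2** ([6, Corollary I.2]; see also [20, 21]). If $A$ and $A'$ are supported on subintervals of $I$ at distance $r$, their covariance in $\gamma_{I,b}$ has modulus at most $C\|A\|\|A'\|e^{-cr}$.

**F3** ([22, Theorem 2], in the Schatten 2-norm at inverse temperature $\beta/2$). For each fixed $K$, the vector $\Psi$ is within $n^{-K}$ of a unit vector whose Schmidt rank across every cut of the chain is $2^{O(\sqrt{\log n}\log\log n)}$.

**Lemma S1.** *For sufficiently long intervals $I$ and $b\in[\beta/2,2\beta]$:*

*(i) $C^{-1}\gamma_I\le\rho_I\le C\gamma_I$.*

*(ii) $\operatorname{tr}\gamma_{I,b}H_I\le-c|I|$ and $c|I|\le\operatorname{Var}_{\gamma_{I,b}}(H_I)\le C|I|$.*

*(iii) $S(\gamma_I)\ge c|I|$ and $|\operatorname{tr}(\rho_I-\gamma_I)H_I|\le C\sqrt{|I|}$. Consequently,*
$$S(\rho_I)\le s_I:=-\operatorname{tr}\rho_I\log\gamma_I=S(\gamma_I)+O(\sqrt{|I|}).\tag{S1}$$

*Proof.* (i) Write the chain as $XIY$, and put $G=e^{-\beta(H_X+H_I+H_Y)}$. By F1, $e^{-\beta H_{XIY}}=G^{1/2}E^\dagger EG^{1/2}$ with $\|E^{\pm1}\|\le C$. So this operator is comparable to $G$. Normalize and trace out $XY$.

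(ii) Write $\gamma=\gamma_{I,b}$ and $\mathcal E=\operatorname{tr}\gamma H_I$. Choose $\nu\ge c|I|$ translates $P_i$ of one term, separated by more than the interaction range. Absorb a sign into $P_i$ so that its coefficient $\lambda$ is positive.

The state $2^{-|I|}\prod_i(\mathbb 1-\alpha P_i)$ has energy $-\alpha\lambda\nu$ and entropy at least $|I|\ln2-\alpha^2\nu$ nats. For a small constant $\alpha>0$, the variational principle gives $\ln\operatorname{tr}e^{-bH_I}\ge|I|\ln2+c|I|$. The left side is at most $|I|\ln2-b\mathcal E$. Hence $\mathcal E\le-c|I|$.

The upper bound on the variance follows from F2. For the lower bound, partition $I$ into blocks $U$ of length between $m$ and $2m$, where $m$ is a large constant. Let $\gamma^U$ be the average of $A\gamma A$ over all Pauli strings $A$ on $U$. This averaging sets the expectation of every term that acts on $U$ to zero, and preserves the others. Only $O(|I|/m)$ terms act on more than one block. Thus $O=\sum_U\gamma^{-1/2}\gamma^U\gamma^{-1/2}$ satisfies
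$$\operatorname{tr}\gamma O(H_I-\mathcal E)=\sum_U(\operatorname{tr}\gamma^UH_I-\mathcal E)\ge-\mathcal E-C|I|/m\ge c|I|.$$
By F1, each summand of $O$ is bounded and has exponentially small tails away from $U$. So F2 gives $\operatorname{Var}_\gamma(O)\le C|I|$. The Cauchy–Schwarz inequality yields $\operatorname{Var}_\gamma(H_I)\ge c|I|$.

(iii) We have
$$-\frac{d}{db}S(\gamma_{I,b})=\frac{b}{\ln2}\operatorname{Var}_{\gamma_{I,b}}(H_I)\ge c|I|.\tag{S2}$$
Integrating over $[\beta,2\beta]$ gives the entropy bound. By (i) and (ii), $\operatorname{tr}\rho_I(H_I-\operatorname{tr}\gamma_IH_I)^2\le C|I|$, which gives the energy bound. Equation (S1) follows from this bound and the nonnegativity of relative entropy. ∎

**Lemma S2.** *Write the chain as $XMY$. The marginal of $\Psi$ on $X\bar XY\bar Y$ is within $Ce^{-c|M|}$, in trace norm, of the product of its marginals on $X\bar X$ and $Y\bar Y$.*

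*Proof.* Let $\Psi^X,\Psi^M,\Psi^Y$ be the analogous purifications of $\gamma_X,\gamma_M,\gamma_Y$. With $b=\beta$,
$$|\Psi\rangle=\lambda\,E_{X,MY}E_{M,Y}|\Psi^X\rangle|\Psi^M\rangle|\Psi^Y\rangle,\qquad 0<\lambda\le C .$$
Let $M'$ and $M''$ be the first and last $r$ sites of $M$. By F1, up to error $Ce^{-r}$ we may replace the two operators by operators on $XM'$ and on $M''Y$.

The required marginal then depends on $\Psi^M$ only through the marginal of $\gamma_M$ on $M'M''$. Expanding in Pauli strings and using F2, the latter is within $C16^re^{-c(|M|-2r)}$ of a product state. Substituting that product makes the required marginal a product of positive operators.

Take $r$ to be a small constant multiple of $|M|$, and normalize. The claim follows because a state within $\delta$ of a product state is within $3\delta$ of the product of its marginals. ∎

### 2. Supplementary proof for Lemma 1

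Let $\Psi'$ be the approximation from F3, with Schmidt ranks at most $\chi$. Its marginal on any interval, mirrors included, has rank at most $\chi^2$. We can therefore compress a cell one site at a time. This gives a staircase on $B_i\bar B_i$ that maps the support of $\Psi'$ into $2\log\chi$ qubits $K_iK_i'$ and leaves the other qubits in $|0\rangle$.

Let $X$ and $Y$ be everything to the left and to the right of this cell, mirrors included. By Lemma S2, $\Psi'_{XY}$ is negligibly far from $\Psi'_X\otimes\Psi'_Y$. Both factors have rank at most $\chi$, so they have purifications on $XK_i$ and $K_i'Y$. By Uhlmann's theorem, a further unitary on $K_iK_i'$ makes the largest squared Schmidt coefficient across $XK_i\,|\,K_i'Y$ at least $1-\delta$, with $\delta$ negligible.

Let $V_i$ undo these two operations. Then $\Psi'=(\bigotimes_iV_i)\Theta$ for a unit vector $\Theta$ on the ports. The isometries of the other cells do not change Schmidt coefficients across $K_i|K_i'$. So $\Theta$ satisfies the bound $1-\delta$ at every such cut.

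Consider the ports to the left of $K_i'$ and those to the right of $K_{i+1}$. Each of these two marginals of $\Theta$ has an eigenvalue at least $1-\delta$. By a union bound, their joint marginal has an eigenvalue at least $1-2\delta$. Since $\Theta$ is pure, so does its marginal on $K_i'K_{i+1}$. Let $\phi_i$ be the corresponding eigenvector. Another union bound gives
$$\Big|\Big\langle\Theta\,\Big|\,\bigotimes_i\phi_i\Big\rangle\Big|^2\ge1-2(q+1)\delta .$$
Choosing the overall phase completes the proof. ∎

### 3. Supplementary proof for Lemma 2

We simulate a measurement of the mirror qubits classically and prepare the resulting pure state. Doing this along a tree keeps the depth linear in $\ell$.

*One merging step.* Arrange the cells of $I_j$, in their spatial order, as the internal nodes of a balanced binary tree. The leaves are the vectors $\phi_i$. Every subtree has two open ports, one at each end.

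To each node we attach a unit vector $v$ on its two open ports and a register $R$. At a leaf, $R$ is trivial and $v=\phi_i$. At an internal node, $R$ has dimension $\chi^2$. Describing $v$ with negligible error takes $O(\chi^4\log n)\le L/2$ bits.

Let $B$ be a cell with isometry $V$, whose children carry vectors $v',v''$ and registers $R',R''$. Apply $V$ to the two inner ports of $v'\otimes v''$, and measure $\bar B$ in the computational basis. The normalized result $w$ lives on the two outer ports and on $R'BR''$.

Since $V$ is a staircase, the vectors before and after the measurement are matrix product states of bond dimension $\chi^{O(1)}$. A sweep of QR decompositions gives $w=Jv$. Here $J:R\to R'BR''$ is a staircase isometry, and $v$ is a unit vector on the outer ports and $R$. Dimension $\chi^2$ suffices for $R$ because that is the dimension of the outer ports. We attach $v$ to $B$. Averaging over the measurement outcome,
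$$\mathbb E\,[Jvv^\dagger J^\dagger]=\operatorname{tr}_{\bar B}\big[V(v'v'^\dagger\otimes v''v''^\dagger)V^\dagger\big].\tag{S3}$$

*Finite precision.* Assign $2|B|$ bits of $x$ to the cell, and read them as a number in $[0,1)$. Select the outcome by binary search in its lexicographic cumulative distribution. Each cumulative probability is a sum of at most $|B|$ matrix product contractions.

There are $2^{|B|}$ outcomes, so the discretization error is $O(2^{-|B|})$ in total variation. Outcomes of probability below $2^{-2|B|}$ have total weight at most $2^{-|B|}$ and may be handled arbitrarily. Givens QR factorization is backward stable regardless of conditioning. Contraction and normalization amplify rounding errors by at most $\chi^{O(L)}$. So arithmetic with $L^2$ bits is sufficient.

Hence a Boolean circuit of size $L^{O(1)}$ takes the descriptions of $v',v''$ and the cell's bits of $x$, and outputs a description of $v$ and the rotation angles of $J$. The rounded angles still define an exact isometry. Equation (S3) holds up to negligible error, for all inputs $v',v''$.

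*The ensemble.* Starting from the vector at a node, apply all the isometries $J$ in its subtree, from the top down. This gives a pure state on the cells and open ports of the subtree. At the root, call it $\psi_j(x)$.

The left subtree, the right subtree and the node itself use disjoint bits of $x$. The isometries of the subtrees do not act on ports. So Eq. (S3) shows, by induction, that the average state of each subtree is the one obtained by applying its isometries $V_i$ to its vectors $\phi_i$ and tracing out the mirrors. Trace-norm errors add over the nodes. Thus $\mathbb E_x\psi_j(x)$ is negligibly far from $\tilde\tau_j$.

*The circuit.* Each cell is initially blank. We use part of it to store the description of its vector $v$, and a disjoint part as its register $R$.

In an upward pass, compute the description at each cell reversibly and uncompute the scratch space [23]. At the root, prepare $v$ on the two open ports and $R$, controlled on its description.

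In a downward pass, do the following at each cell. Run its Boolean circuit again on the children's descriptions, which are still intact. Use the result to erase the cell's own description. Apply $J$, controlled on the computed angles, and uncompute the scratch space. At the end all descriptions are erased, the scratch space is exactly zero, and the state is $\psi_j(x)$.

*Resources.* One such operation needs time and scratch space at most $L^{c_1}$, for a constant $c_1$. Provide one scratch register for every $L^{c_1}$ consecutive cells. Since $\ell\ge\Lambda$, this takes $O(\ell/L)$ qubits in total. A permutation of depth $O(\ell)$ distributes these registers and the bits of $x$ along the segment, and is undone at the end.

The subtrees at the $r$-th level from the bottom are disjoint and span $O(2^rL)$ sites each. In parallel, move the children's cells next to their parents. Let parents that share a scratch register take turns, and then move the children back. This level has depth $O(2^rL)+L^{O(1)}$. Summing over the levels gives $O(\ell)+L^{O(1)}\log\ell$. This is $O(\ell)$ when the exponent in $\Lambda=L^C$ is large enough. ∎

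### 4. Supplementary proof for Lemma 3

By Lemmas 1 and 2, the marginal of $\tau_j$ on $I_j$ is negligibly far from $\rho_{I_j}$. By Lemma S1, $\operatorname{tr}\rho H_{I_j}\le-c\ell$. So at least $c\ell$ Pauli terms in $I_j$ have expectation of modulus at least $c$. Select $c\ell/g$ of them at mutual distance at least $g$.

A local Clifford gate turns each selected term, with a suitable sign, into $Z$ on one qubit. By repeated use of Lemma S2, the values of these qubits are negligibly far from independent bits. Each bit equals 1 with probability at most $1/2-c$.

Majority is a balanced function, so some permutation of $\{0,1\}^3$ writes it into the first bit. Following [16], gather the selected qubits and apply this gate along disjoint ternary trees. One level changes a bound $p$ on the probability of a 1 into $3p^2-2p^3$.

After a constant number of levels $p\le1/6$. From then on each level replaces $3p$ by at most $(3p)^2$. So $O(\log\log n)$ levels make $p$ negligible. Each root consumes $\log^{O(1)}n$ bits, and a union bound covers all the roots. The depth is $O(\ell)$. ∎

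### 5. Supplementary proof for Lemma 5

Write $I=I_j$, and let $\omega$ be the marginal of $\tau_j$ on $I$. Depolarizing the two ports cannot decrease a Rényi entropy. Hence $S_{1-t}(\tau_j)\le S_{1-t}(\omega)+2\log\chi$.

The sorted spectra of $\omega$ and $\rho_I$ differ by at most $\|\omega-\rho_I\|_1$ in $\ell^1$. Subadditivity of $y^{1-t}$ and Hölder's inequality give
$$\operatorname{tr}\omega^{1-t}\le\operatorname{tr}\rho_I^{1-t}+2^{t|I|}\|\omega-\rho_I\|_1^{1-t}.$$
The last term is negligible, since $2^{t|I|}\le n$. As $\operatorname{tr}\rho_I^{1-t}\ge1$ and $t\ge1/n$, we get $S_{1-t}(\omega)\le S_{1-t}(\rho_I)+o(1)$.

Put $Y=\beta(H_I-\operatorname{tr}\gamma_IH_I)$. Lemma S1(i) and operator monotonicity give $\rho_I^{-t}\le C^t\gamma_I^{-t}$. Therefore
$$\operatorname{tr}\rho_I^{1-t}\le C^t\,2^{tS(\gamma_I)}\operatorname{tr}\rho_Ie^{tY}.$$
The variance bound and Taylor's theorem give $\ln\operatorname{tr}\gamma_Ie^{tY}\le Ct^2\ell$, and $t^2\ell\le1$. Since $e^{tY}-\mathbb 1-tY\ge0$, Lemma S1(i) also gives
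$$\operatorname{tr}\rho_Ie^{tY}\le1+t\operatorname{tr}\rho_IY+C(\operatorname{tr}\gamma_Ie^{tY}-1)\le1+t\operatorname{tr}\rho_IY+Ct^2\ell .$$
Now $s_I=S(\gamma_I)+\operatorname{tr}\rho_IY/\ln2$. Taking logarithms yields $S_{1-t}(\rho_I)\le s_I+O(1+t\ell)$.

We may therefore take $k_j=\lceil s_{I_j}+C\log n\rceil$, which lies in $[c\ell,C\ell]$ by Lemma S1(iii).

Finally, write $H=H_{[1,n]}$. Since $\|H-\sum_jH_{I_j}\|=O(Ng)$,
$$\ln2\sum_js_{I_j}=\sum_j\big(\beta\operatorname{tr}\rho H_{I_j}+\ln\operatorname{tr}e^{-\beta H_{I_j}}\big)\le\beta\operatorname{tr}\rho H+\ln\operatorname{tr}e^{-\beta H}+O(Ng).$$
The right side equals $S\ln2+O(N\log n)$. ∎

### 6. Supplementary proof for Lemma 6

(a) Let $\gamma=\gamma_{I,b}$ with $b\in[\beta/2,2\beta]$, and suppose that $\log\operatorname{rank}P\le S(\gamma)-u\sqrt{|I|}$. By Chebyshev's inequality and Lemma S1(ii), the eigenvalues of $\gamma$ above $2^{-S(\gamma)+u\sqrt{|I|}/2}$ have total weight at most $C/u^2$. The remaining eigenvalues contribute at most $2^{-u\sqrt{|I|}/2}$ to $\operatorname{tr}\gamma P$. Hence
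$$\operatorname{tr}\gamma P\le C/u^2.\tag{S4}$$
Take $b=\beta$ and apply Lemma S1(i).

(b) Put $b=\beta-C_1u/\sqrt{|I|}$. By Eq. (S2), a large constant $C_1$ ensures that $S(\gamma_{I,b})\ge S(\gamma_I)+2u\sqrt{|I|}$. The condition $u\le c\sqrt{|I|}$ ensures that $b\ge3\beta/4$. Since $u\ge C$, Eq. (S4) gives $\operatorname{tr}\gamma_{I,b}(\mathbb 1-P)\ge1/2$.

The Cauchy–Schwarz inequality in an eigenbasis of $H_I$ now gives
$$\tfrac14\le\operatorname{tr}\gamma_I(\mathbb 1-P)\cdot\operatorname{tr}\gamma_{I,b}^2\gamma_I^{-1}.$$
With $Z(b)=\operatorname{tr}e^{-bH_I}$, the last factor equals $Z(2b-\beta)Z(\beta)/Z(b)^2$. Its logarithm is a second difference of $\log Z$. By the variance bound, it is at most $C(\beta-b)^2|I|\le Cu^2$. Lemma S1(i) transfers the resulting estimate from $\gamma_I$ to $\rho_I$.

(c) This is Eq. (S1). ∎

## References

[1] Y. Wang, G. Li and X. Wang, *Variational quantum Gibbs state preparation with a truncated Taylor series*, arXiv:2005.08797.

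[2] A. Warren, L. Zhu, N. J. Mayhall, E. Barnes and S. E. Economou, *Adaptive variational algorithms for quantum Gibbs state preparation*, arXiv:2203.12757.

[3] R.-H. Li, S. Valgushev and K. Najafi, *Matrix-product-state-assisted variational Gibbs-state preparation*, arXiv:2510.23546.

[4] B. Schumacher, *Quantum coding*, Phys. Rev. A **51**, 2738 (1995).

[5] K. Kato and F. G. S. L. Brandão, *Quantum approximate Markov chains are thermal*, arXiv:1609.06636.

[6] T. Bergamaschi and C.-F. Chen, *Fast mixing of quantum spin chains at all temperatures*, arXiv:2510.08533.

[7] L. Kim, *Rapid mixing of quantum spin chains at any finite temperature*, arXiv:2610.01190.

[8] A. Bakshi, S. Choi and S. Pilatowsky-Cameo, *Entanglement in quantum spin chains is strictly finite at any temperature*, arXiv:2602.13386.

[9] S. Pilatowsky-Cameo, G. Styliaris, A. Bakshi and D. Malz, *One-dimensional quantum Gibbs states in constant circuit depth*, arXiv:2609.35973.

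[10] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inf. Theory **39**, 752 (1993).

[11] M. Hayashi, *Quantum wiretap channel with non-uniform random number and its exponent and equivocation rate of leaked information*, IEEE Trans. Inf. Theory **61**, 5595 (2015).

[12] R. G. Gallager, *A simple derivation of the coding theorem and some applications*, IEEE Trans. Inf. Theory **11**, 3 (1965).

[13] A. J. Viterbi, *Error bounds for convolutional codes and an asymptotically optimum decoding algorithm*, IEEE Trans. Inf. Theory **13**, 260 (1967).

[14] S. R. White, *Minimally entangled typical quantum states at finite temperature*, Phys. Rev. Lett. **102**, 190601 (2009).

[15] D. Malz, G. Styliaris, Z.-Y. Wei and J. I. Cirac, *Preparation of matrix product states with log-depth quantum circuits*, Phys. Rev. Lett. **132**, 040404 (2024).

[16] L. J. Schulman and U. V. Vazirani, *Molecular scale heat engines and scalable quantum computation*, STOC 1999.

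[17] N. Harvey and Y. Peres, *An invariant of finitary codes with finite expected square root coding length*, Ergodic Theory Dynam. Systems **31**, 77 (2011).

[18] J. Horacsek, C. H. Lee, I. Shinkar, E. Viola and R. Zhou, *Local samplers for product distributions*, ICALP 2026, LIPIcs **374**, 109.

[19] S. A. Kutin, D. P. Moulton and L. M. Smithline, *Computation at a distance*, Chicago J. Theoret. Comput. Sci. (2007).

[20] H. Araki, *Gibbs states of a one dimensional quantum lattice*, Commun. Math. Phys. **14**, 120 (1969).

[21] A. Bluhm, Á. Capel and A. Pérez-Hernández, *Exponential decay of mutual information for Gibbs states of local Hamiltonians*, Quantum **6**, 650 (2022).

[22] T. Kuwahara, Á. M. Alhambra and A. Anshu, *Improved thermal area law and quasi-linear time algorithm for quantum Gibbs states*, Phys. Rev. X **11**, 011047 (2021), arXiv:2007.11174.

[23] C. H. Bennett, *Logical reversibility of computation*, IBM J. Res. Dev. **17**, 525 (1973).
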